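\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{On Complete Monotonicity of Reverse KL Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellke and Yin showed that the forward KL learning curve of the maximum likelihood estimator is completely monotone in Gaussian and Gamma scale models, and that its reverse KL curve is monotone in regular exponential families.
We study how far the second result can be strengthened toward the first.
For a hierarchical log-linear model on finite alphabets, fitted by extended maximum likelihood, we prove that the reverse KL curve is completely monotone at every true parameter if and only if the model is decomposable.
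For graphical models, this means that the graph is chordal.
The obstruction is a complex branch point of the likelihood equation.

Even convexity fails for the fully connected Ising model with sufficiently many spins and uniform data.
Among the complete monotonicity inequalities of order at least two, exactly one holds for all regular one-parameter families with finite risk.
With two parameters none does, and any finite initial segment of the successive risk decrements can be put in any order.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{learning curve} records the expected error of an estimator as a function of the sample size.
One hopes that it decreases, and also that it is convex, so that each datapoint is worth less than the one before.
Neither property is automatic \cite{VML19,VL22,YMV25}.
They are the first two cases of \emph{complete monotonicity}, which asks that the successive differences of the curve alternate in sign.

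Sellke and Yin \cite{SY25} recently proved two kinds of results for the well-specified maximum likelihood estimator (MLE).
For forward Kullback--Leibler (KL) divergence they obtained complete monotonicity, in Gaussian and Gamma scale models.
For reverse KL divergence they obtained ordinary monotonicity, in general exponential families.
The difference between these conclusions suggests a question.

\begin{center}
\parbox{0.85\textwidth}{\emph{Is the reverse KL learning curve of an exponential family completely monotone? If not, which part of this property survives, and in which models?}}
\end{center}

The simplest example is encouraging.
For a centered Gaussian with unknown variance, the reverse KL risk computed in \cite{SY25} is
\[
\frac12\Big(\log\frac n2-\psi\Big(\frac n2\Big)\Big)
=\frac12\int_0^\infty e^{-ns/2}\Big(\frac1{1-e^{-s}}-\frac1s\Big)\,ds,
\]
where $\psi$ is the digamma function. The integrand is positive, so this curve is completely monotone.

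We answer the question for hierarchical log-linear models, the standard exponential families for contingency tables.
Complete monotonicity holds throughout such a model precisely when the model is decomposable.
It therefore fails for some Ising distributions on a four-cycle.
We then show that convexity fails by a large factor in large Ising models, and identify which of the complete monotonicity inequalities survive in families with one or two parameters.

\subsection*{Statement on AI Assistance}

An AI model found the proofs and wrote this paper. It has not been checked by a human.

\subsection{Main Results}

Let $X_1,X_2,\dots$ be IID from a member $P$ of an exponential family, and let $\widehat P_n$ be the distribution fitted by maximum likelihood to the first $n$ observations.

\medskip
\noindent\textbf{Learning curves and their differences.}
The reverse KL learning curve is
\[
R_n=R_n(P):=\E\big[\KL(\widehat P_n\,\|\,P)\big].
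\]
Write $\D a_n:=a_n-a_{n+1}$, so that $\D R_n$ is the marginal value of observation $n+1$.
The curve is completely monotone if
\begin{equation}
\label{eq:cm}
\D^kR_n=\sum_{j=0}^k(-1)^j\binom kjR_{n+j}\ge0
\end{equation}
for all $k,n\ge1$.
The case $k=1$ is the subject of \cite[Proposition 1.5]{SY25}, and $k=2$ is convexity.

\medskip
\noindent\textbf{Hierarchical models.}
Let $V$ be a nonempty finite set of variables, each with a finite alphabet containing $\{0,1\}$.
Let $\Delta$ be a simplicial complex on $V$: a family of subsets, called faces, which contains all singletons and is closed under taking subsets.
The model $\mathcal M(\Delta)$ consists of all strictly positive distributions of the form
\[
P(x)=\prod_{F\in\Delta}\psi_F(x_F).
\]
The graphical model of a graph is obtained by taking its cliques as the faces.
The complex $\Delta$ is \emph{decomposable} if it arises in this way from a chordal graph, meaning a graph with no induced cycle of length at least four.

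As usual for contingency tables, $\widehat P_n$ is the \emph{extended} MLE, which maximizes the likelihood over the closure of $\mathcal M(\Delta)$.
It is a point mass with positive probability, so its forward KL risk is always infinite. Its reverse KL risk is always finite.
The following is our main result, proved in Sections~\ref{sec:dec} and~\ref{sec:nondec}.

\begin{theorem}
\label{thm:main}
The curve $R_n(P)$ is completely monotone for every $P\in\mathcal M(\Delta)$ if and only if $\Delta$ is decomposable. More precisely:
\begin{enumerate}
\item[(a)] If $\Delta$ is decomposable, then for each $P\in\mathcal M(\Delta)$ there is a finite nonzero positive measure $\mu_P$ on $(0,1)$ with $R_n(P)=\int u^{n-1}\,d\mu_P(u)$. Thus all the inequalities \eqref{eq:cm} are strict.
\item[(b)] If $\Delta$ is not decomposable, there is an order $k$ such that, for infinitely many $n$, the set $\{P\in\mathcal M(\Delta):\D^kR_n(P)<0\}$ is nonempty and open in $\mathcal M(\Delta)$.
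\end{enumerate}
\end{theorem}

The measure in (a) is explicit; see \eqref{eq:mixture}.
For (b), we pass to a limit in which the sample size becomes a continuous variable $t$.
Complete monotonicity would force the limiting curve to be holomorphic for $\operatorname{Re}t>0$, but a cubic likelihood equation gives it a singularity at argument $\pi/3$.
This proof does not give an explicit $k$, and it does not decide whether complete monotonicity fails at every $P$.

\medskip
\noindent\textbf{Ising models.}
In large models the failure can be seen at order two.
The fully connected Ising model on $p$ spins is the binary hierarchical model whose faces are all sets of size at most two.
In Section~\ref{sec:ising} we show that its learning curve has a long plateau followed by a drop.

\begin{theorem}
\label{thm:ising}
In the fully connected Ising model on $p$ spins, let $P$ be uniform. Then
\begin{align}
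R_n&=p\log2-\log n+O(pe^{-p/10})&&\text{uniformly for }1\le n\le p/50,\label{eq:plateau}\\
R_n&\le\frac{p(p+1)\log(n+1)}{2n}&&\text{for all }n\ge1.\label{eq:drop}
\end{align}
In particular, for all sufficiently large $p$ there are $n<n'$ with
\[
\D R_n\le\frac{51}p,\qquad \D R_{n'}\ge\frac1{5\log p}.
\]
\end{theorem}

By Lemma~\ref{lem:minor}, convexity then fails at some parameter in the graphical model of every triangle-free graph with a sufficiently large clique minor. Large three-dimensional grids are examples.

\medskip
\noindent\textbf{One and two parameters.}
Failures of convexity require neither high dimension nor estimates on the boundary of the model.
Call an exponential family on $\R^d$ \emph{smoothed} if it has densities $p_\theta(x)\propto e^{\langle\theta,x\rangle}f(x)$ for $\theta\in\R^d$, where $f$ is a finite mixture of Gaussians with common covariance $\sigma^2I_d$ and $\sigma>0$.
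We always take its true parameter to be $0$.
Such a family is regular, its ordinary MLE exists for every sample, and its risks are finite.
It therefore satisfies all the hypotheses of \cite[Proposition 1.5]{SY25}.
The next two results are proved in Section~\ref{sec:low}.

\begin{theorem}
\label{thm:one}
For one-parameter families, the following hold.
\begin{enumerate}
\item[(a)] If the family is regular, the MLE exists almost surely, and $R_1<\infty$, then $R_m-2R_{2m}+R_{3m}\ge0$ for all $m\ge1$. In particular $\D^2R_1\ge0$.
\item[(b)] For all $k\ge2$ and $n\ge1$ with $(k,n)\ne(2,1)$, some smoothed family has $\D^kR_n<0$.
\item[(c)] For every $N$, some smoothed family has $\D^2R_n<0$ at every $n\le N$ for which $n+1$ has at least three ones in its binary expansion.
\end{enumerate}
\end{theorem}

Thus the marginal value of data can increase at all but $O(\log^2N)$ of the first $N$ sample sizes.
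At least $\lfloor\log_3N\rfloor$ exceptions are necessary, since the expression in (a) is a positive combination of the $\D^2R_n$ with $m\le n\le3m-2$.
With two parameters, no restriction on the pattern remains.

\begin{theorem}
\label{thm:two}
For all $b_1,\dots,b_N\in\R$ and $\varepsilon>0$, there are a smoothed two-parameter family and a constant $\lambda>0$ such that
\[
|\lambda\,\D^2R_n-b_n|<\varepsilon,\qquad1\le n\le N.
\]
In particular, every strict ordering of $\D R_1,\dots,\D R_{N+1}$ occurs.
\end{theorem}

\medskip
\noindent\textbf{Large samples.}
In these counterexamples the true distribution depends on the range of sample sizes considered.
This is necessary, by a consequence of the classical expansion of the expected likelihood ratio statistic \cite{Law56}.

\begin{proposition}
\label{prop:eventual}
Fix a member of a hierarchical model, or a smoothed family, and let $d$ be the dimension of the model. For each fixed $k\ge1$, we have $\D^kR_n\sim d\,k!/(2n^{k+1})$ as $n\to\infty$.
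\end{proposition}

\subsection{Other Related Work}

The monotonicity of $\E[\phi(\bar X_n)]$ for convex $\phi$ goes back to \cite{MP65}, and is the source of the reverse KL result in \cite{SY25}.
See \cite{MG25} for its use in ensembles, and for eventual monotonicity under smooth losses.
For unrestricted distributions on a finite set, monotonicity is an exercise in \cite[Chapter 2]{CT91}; Theorem~\ref{thm:main}(a) extends that exercise to all orders.
Proving such inequalities through a positive mixture of exponentials follows the approach taken to forward KL in \cite{SY25}.

Decomposable models have long been singled out by their closed-form estimators \cite{DLS80,Lau96}.
The closest precedent for Theorem~\ref{thm:main} is due to Geiger, Meek and Sturmfels \cite{GMS06}, who characterize decomposable graphical models by algebraic properties that include rationality of the MLE.
The reduction to induced cycles is standard in that literature, and the cubic likelihood equation for a $2\times2\times2$ table goes back to Bartlett \cite{Bar35}.
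Our task is to show that a singularity of this equation remains visible after averaging over all samples.

The plateau in Theorem~\ref{thm:ising} comes from the fact that a few random sign vectors typically span no other sign vectors besides their negatives.
This is a theorem of Odlyzko \cite{Odl88}; we include a proof of the weak form that we need.
Theorem~\ref{thm:one}(a) is a direct application of Popoviciu's inequality \cite{Pop65}.
Its alternating four-point analog is known to fail for deterministic points and general convex functions \cite{BS15}.
In our setting the convex function is determined by the sampling distribution, so the two cannot be chosen separately.

\section{Hierarchical models and entropy}
\label{sec:prelim}

Let $H$ denote Shannon entropy and $\widetilde P_n$ the empirical distribution.
We use the standard description of the extended MLE \cite{Csi75}, \cite[Chapter 4]{Lau96}: it is the unique distribution of maximum entropy whose marginal on every face agrees with that of $\widetilde P_n$.
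Since $\log P$ is a sum of functions of faces,
\[
\KL(\widehat P_n\|P)=-H(\widehat P_n)-\sum_x\widetilde P_n(x)\log P(x).
\]
Taking expectations gives
\begin{equation}
\label{eq:entropy}
R_n(P)=H(P)-\E[H(\widehat P_n)].
\end{equation}
The last term is a polynomial in $P$.
Hence \eqref{eq:entropy} extends $R_n$ continuously to all distributions, and we use this extension below.

The \emph{graph of $\Delta$} has the two-element faces as its edges.
The next lemma lets us delete and identify variables.

\begin{lemma}
\label{lem:minor}
Let $B_1,\dots,B_w\subseteq V$ be disjoint nonempty sets, each connected in the graph of $\Delta$.
Put $F':=\{i:F\cap B_i\ne\emptyset\}$ and $\Delta':=\{F':F\in\Delta\}$.
Then every learning curve of the binary model $\mathcal M(\Delta')$ is a pointwise limit of learning curves of $\mathcal M(\Delta)$.
\end{lemma}

\begin{proof}
For $y\in\{0,1\}^w$, let $\iota(y)$ equal $y_i$ on $B_i$ and $0$ outside $\bigcup_iB_i$.
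The image of $\iota$ is defined by constraints on faces: $x_v=0$ outside the $B_i$, $x_v\in\{0,1\}$ inside them, and $x_u=x_v$ along edges within each $B_i$.
If a sample lies in this image, then every distribution with the same face marginals is supported there.
Moreover the $F$-marginal of a pushforward $\iota_*Q$ and the $F'$-marginal of $Q$ determine each other.
The two maximum entropy problems therefore coincide, and \eqref{eq:entropy} gives $R^\Delta_n(\iota_*Q)=R^{\Delta'}_n(Q)$.

It remains to show that $\iota_*Q$ is in the closure of $\mathcal M(\Delta)$ when $Q\in\mathcal M(\Delta')$.
On the image of $\iota$, each factor $\psi_{F'}(y_{F'})$ of $Q$ is a function of $x_F$.
Extend it to a positive function of all values of $x_F$.
Multiply the product of these factors by $\eta$ for each violated constraint, and normalize.
The result belongs to $\mathcal M(\Delta)$ and tends to $\iota_*Q$ as $\eta\downarrow0$.
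\end{proof}

\section{Complete monotonicity for decomposable models}
\label{sec:dec}

For $0<r\le1$, define
\[
\ell_n(r):=\E\Big[\log\frac{1+B}{nr}\Big],\qquad B\sim\mathrm{Bin}(n-1,r).
\]

\begin{lemma}
\label{lem:binomial}
Let $\xi=U^{1/S}$, where $U,S$ are independent and uniform on $(0,1)$. Then
\[
-\ell_n'(r)=\frac1r\,\E\big[(1-r+r\xi)^{n-1}\big].
\]
\end{lemma}

\begin{proof}
Differentiating the binomial probabilities gives $\frac{d}{dr}\E[f(B)]=r^{-1}\E[B(f(B)-f(B-1))]$, with the term at $B=0$ read as zero. Hence
\[
-r\,\ell_n'(r)=\E\big[1-B\log(1+1/B)\big].
\]
For every integer $b\ge0$, with the same convention,
\[
1-b\log(1+1/b)=\int_0^1\frac{s}{b+s}\,ds=\E[\xi^b].
\]
Now apply the binomial generating function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The maximal faces of a decomposable complex can be ordered as $C_1,\dots,C_m$ so that, for $j\ge2$, the set $S_j:=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in a single earlier $C_i$. Put $S_1=\emptyset$.
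Both $Q=P$ and $Q=\widehat P_n$ then factor as $Q(x)=\prod_jQ(x_{C_j}\mid x_{S_j})$ on their supports \cite[Chapters 2 and 4]{Lau96}.
Writing $Q_F$ for a marginal, we have in both cases
\[
H(Q)=\sum_j\big(H(Q_{C_j})-H(Q_{S_j})\big).
\]
The face marginals of $\widehat P_n$ are empirical.
If $N\sim\mathrm{Bin}(n,r)$, size biasing gives $\E[\frac Nn\log\frac Nn]-r\log r=r\ell_n(r)$.
Summing over the cells of a face $F$,
\[
H(P_F)-\E[H((\widehat P_n)_F)]=\sum_xP(x)\,\ell_n(P(x_F)).
\]
Combining these identities with \eqref{eq:entropy} and Lemma~\ref{lem:binomial}, we obtain
\begin{equation}
\label{eq:mixture}
R_n(P)=\sum_{j=1}^m\sum_xP(x)\int_{P(x_{C_j})}^{P(x_{S_j})}\E\big[(1-r+r\xi)^{n-1}\big]\,\frac{dr}r.
\end{equation}
Here $P(x_{C_j})\le P(x_{S_j})$, and $1-r+r\xi\in(0,1)$ almost surely.
So \eqref{eq:mixture} is a positive mixture of the sequences $u^{n-1}$ with $0<u<1$, of total mass $R_1=H(P)>0$.
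Finally, $\D^ku^{n-1}=u^{n-1}(1-u)^k>0$.
\end{proof}

\section{Failure of complete monotonicity for nondecomposable models}
\label{sec:nondec}

For $w\ge3$, let $\partial_w$ be the complex of all proper subsets of $\{1,\dots,w\}$, with binary alphabets.
We study this model first, and then find it inside every nondecomposable model.

\subsection{A Poisson Limit}

Put $c=2^{w-1}\ge4$ and $\chi(y)=(-1)^{y_1+\dots+y_w}$.
There are $c$ even cells, where $\chi=1$, and $c$ odd cells.
The functions of proper subsets of coordinates span the orthogonal complement of $\chi$.
Thus a positive distribution $Q$ lies in $\mathcal M(\partial_w)$ exactly when $\sum_y\chi(y)\log Q(y)=0$.
Likewise, two tables have the same face marginals exactly when they differ by a multiple of $\chi$.

Give weight $\varepsilon$ to three even cells, labeled $1,2,3$.
Give weight $1$ to the other even cells and weight $\varepsilon^{3/c}$ to each odd cell.
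Normalizing gives $Q_\varepsilon\in\mathcal M(\partial_w)$.
Let $q$ be the common probability of cells $1,2,3$, and call the other $2c-3$ cells \emph{large}.
As $\varepsilon\downarrow0$ we have $q\to0$, and $Q_\varepsilon(y)/q\to\infty$ for each large cell.

Set $\varphi(a,\lambda):=a\log(a/\lambda)-a+\lambda$ for $a\ge0$ and $\lambda>0$.
For IID Poisson variables $K_1,K_2,K_3$ of mean $t$, define
\[
\Phi(t):=\E\Big[\min_{s\ge-\min_iK_i}\ \sum_{i=1}^3\varphi(K_i+s,t)\Big].
\]

\begin{lemma}
\label{lem:poisson}
If $\varepsilon\downarrow0$ and $nq\to t\in(0,\infty)$, then $nR_n(Q_\varepsilon)\to c-2+\Phi(t)$.
\end{lemma}

\begin{proof}
Let $N_y$ be the cell counts and $\lambda_y=nQ_\varepsilon(y)$ their means.
Among distributions with given face marginals, maximizing entropy is the same as minimizing KL divergence to $Q_\varepsilon$. Therefore
\[
L:=n\KL(\widehat P_n\|Q_\varepsilon)=\min_s\sum_y\varphi(N_y+s\chi(y),\lambda_y),
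\]
where $s$ ranges over the values that keep all entries nonnegative.
Let $B(s)$ be the part of this sum coming from the large cells.

Since $0\le\varphi(a,\lambda)\le(a-\lambda)^2/\lambda$, both $L$ and $B(0)$ lie between $0$ and $\sum_y(N_y-\lambda_y)^2/\lambda_y$.
This sum is bounded in $L^2$, because $\E[(N_y-\lambda_y)^4]\le3\lambda_y^2+\lambda_y$ and the $\lambda_y$ are bounded below.
All these variables are thus uniformly integrable.

For a large cell, $\lambda_y\to\infty$ and $N_y/\lambda_y\to1$ in probability.
Using $\varphi(a,\lambda)=(1+o(1))(a-\lambda)^2/(2\lambda)$ as $a/\lambda\to1$, we get
\[
\E[B(0)]=\frac12\sum_{y\text{ large}}(1-Q_\varepsilon(y))+o(1)\longrightarrow c-2.
\]
Since $\partial_a\varphi=\log(a/\lambda)$, we also have $B'(0)\to0$ and $B(s)-B(0)\to0$ in probability, the latter uniformly for bounded $s$.

The counts $(N_1,N_2,N_3)$ converge in law to $(K_1,K_2,K_3)$.
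We claim that
\[
L-B(0)-\min_{s\ge-\min_{i\le3}N_i}\ \sum_{i=1}^3\varphi(N_i+s,t)\longrightarrow0
\]
in probability.
For the upper bound, substitute the minimizer of the last sum into the definition of $L$.
This minimizer is tight, so it is feasible with probability tending to one.
For the lower bound, use the convexity inequality $B(s)\ge B(0)+sB'(0)$.
As $\varphi$ grows superlinearly, adding $sB'(0)$ and replacing $t$ by $nq$ changes the minimum by $o(1)$ in probability.
This proves the claim, and uniform integrability allows us to take expectations.
\end{proof}

\subsection{A Branch Point in the Right Half-Plane}

\begin{proposition}
\label{prop:branch}
The function $\Phi$ is continuous on $(0,\infty)$ and has no holomorphic extension to $\{\operatorname{Re}t>0\}$.
\end{proposition}

\begin{proof}
We write $\Phi$ as a series in which exactly one term is singular at
\[
t_0:=(4/27)^{1/3}e^{i\pi/3}.
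\]

\emph{The series.}
The minimum defining $\Phi$ is unchanged when the same integer is added to all three counts.
Write the sorted counts as $(j,j+a,j+b)$ with $0\le a\le b$. Then
\begin{equation}
\label{eq:series}
\Phi(t)=\sum_{0\le a\le b}\pi_{a,b}(t)f_{a,b}(t),
\end{equation}
where
\begin{align*}
\pi_{a,b}(t)&=\kappa_{a,b}\,e^{-3t}\sum_{j\ge0}\frac{t^{3j+a+b}}{j!\,(j+a)!\,(j+b)!},\\
f_{a,b}(t)&=\min_{z\ge0}\big[\varphi(z,t)+\varphi(z+a,t)+\varphi(z+b,t)\big],
\end{align*}
and $\kappa_{a,b}\in\{1,3,6\}$ counts the distinct orderings of $(0,a,b)$.
Each $\pi_{a,b}$ is entire.
The minimizer $z=z_{a,b}(t)$ is the unique positive solution of
\begin{equation}
\label{eq:cubic}
g_{a,b}(z):=z(z+a)(z+b)=t^3.
\end{equation}
This root is simple, so it is analytic near every $t>0$. Differentiating the minimum gives
\begin{equation}
\label{eq:envelope}
f_{a,b}'(t)=3-\frac{3z_{a,b}(t)+a+b}t.
\end{equation}

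\emph{Continuation of the terms.}
A polynomial is a covering map over the complement of its critical values.
The zeros of $g_{a,b}$ are real, so its critical points and critical values are real.
The sector $\Sigma=\{0<\arg t<\pi/3\}$ is mapped by $t\mapsto t^3$ onto the upper half-plane.
Hence each $z_{a,b}$ continues holomorphically from $(0,\infty)$ to $\Sigma$.

We next locate the negative critical values.
If $a=0$, the critical values are $0$ and $4b^3/27$, so there are none.
If $a\ge1$, one critical point lies in $[-b,-a]$, where $g_{a,b}\ge0$.
The other gives the minimum of $g_{a,b}$ on $[-a,0]$.
For $(a,b)=(1,1)$ this minimum is $g_{1,1}(-1/3)=-4/27=t_0^3$.
For all other pairs with $a\ge1$, it is at most $g_{a,b}(-1/2)\le-3/8$.

Choose an open disc $\mathcal B$ about $t_0$, contained in the right half-plane, on which $t^3$ avoids $(-\infty,-3/8]\cup[0,\infty)$.
The domain $\Omega=\Sigma\cup\mathcal B$ is simply connected.
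Thus $z_{a,b}$ continues to $\Omega$ for every $(a,b)\ne(1,1)$.
Integrating \eqref{eq:envelope} from $t=1$ continues each $f_{a,b}$ to the same domain as $z_{a,b}$.

\emph{Convergence.}
Every solution of \eqref{eq:cubic} satisfies $|z|\le b+|t|$.
Taking $z=0$ in the definition gives $0\le f_{a,b}(1)\le3(1+b)^2$.
By \eqref{eq:envelope}, on each compact subset of $\Omega\cup(0,\infty)$ we therefore have $|f_{a,b}|\le C(1+b)^2$ for all $(a,b)\ne(1,1)$.
Also $\sum_{a,b}|\pi_{a,b}(t)|(1+b)^2$ converges locally uniformly on $\mathbb C$.
It follows that
\[
\Psi:=\sum_{(a,b)\ne(1,1)}\pi_{a,b}f_{a,b}
\]
is holomorphic on $\Omega$ and continuous up to $(0,\infty)$. In particular $\Phi$ is continuous.

\emph{The singular term.}
Suppose that $\Phi$ extends to the right half-plane.
The function $\Phi-\Psi-\pi_{1,1}f_{1,1}$ is holomorphic on $\Sigma$, and by \eqref{eq:series} it has continuous boundary values zero on $(0,\infty)$.
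By Schwarz reflection it vanishes on $\Sigma$. Moreover
\[
\pi_{1,1}(t_0)=3e^{-3t_0}t_0^2\sum_{j\ge0}\frac{(-4/27)^j}{j!\,((j+1)!)^2}\ne0,
\]
since the alternating sum is at least $1-1/27$.
Thus $f_{1,1}=(\Phi-\Psi)/\pi_{1,1}$ extends holomorphically across $t_0$.
By \eqref{eq:envelope}, so does $z_{1,1}$.

The polynomial $g_{1,1}$ maps $(-1/3,\infty)$ onto $(-4/27,\infty)$ with positive derivative.
Its real inverse is analytic along this whole interval, so it gives the boundary values of our branch from the upper half-plane.
Letting $t\to t_0$ along the segment from $0$, we find $z_{1,1}(t_0)=-1/3$.
Differentiating \eqref{eq:cubic} at $t_0$ now gives
\[
3t_0^2=g_{1,1}'(-1/3)\,z_{1,1}'(t_0)=0,
\]
a contradiction.
\end{proof}

\subsection{Reduction from a General Model}

We use Bernstein's theorem in its finite-difference form \cite[Chapter IV]{Wid41}.
Suppose $\rho:(0,\infty)\to[0,\infty)$ is continuous and
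\begin{equation}
\label{eq:bernstein}
\sum_{j=0}^k(-1)^j\binom kj\rho(t+j\tau)\ge0\qquad\text{for all }k\ge1\text{ and }t,\tau>0.
\end{equation}
Then $\rho$ is the Laplace transform of a positive measure on $[0,\infty)$. In particular it extends holomorphically to the right half-plane.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first show that Lemma~\ref{lem:minor} applies with $\Delta'=\partial_w$ for some $w\ge3$.
If some clique in the graph of $\Delta$ is not a face, choose a minimal such clique.
It has $w\ge3$ vertices, and we take these as singleton sets $B_i$.
Otherwise the faces are exactly the cliques, so the graph has an induced cycle $v_1,\dots,v_l$ with $l\ge4$.
Take $B_1=\{v_1\}$, $B_2=\{v_2\}$ and $B_3=\{v_3,\dots,v_l\}$.
Every pair of these sets is joined by an edge, and no face contains three vertices of the cycle. Hence $\Delta'=\partial_3$.

Suppose that for every $k$ there is an $n_k$ such that $\D^kR_n(P)\ge0$ for all $n\ge n_k$ and all $P\in\mathcal M(\Delta)$.
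By Lemma~\ref{lem:minor}, the same holds for each $Q_\varepsilon$.
Fix $t,\tau>0$ and set $n=\lfloor t/q\rfloor$ and $m=\lfloor\tau/q\rfloor$. For small $\varepsilon$,
\[
\sum_{j=0}^k(-1)^j\binom kjR_{n+jm}(Q_\varepsilon)
=\sum_{i_1,\dots,i_k=0}^{m-1}\D^kR_{n+i_1+\dots+i_k}(Q_\varepsilon)\ge0.
\]
Divide by $q$ and apply Lemma~\ref{lem:poisson}.
This shows that $\rho(t)=(c-2+\Phi(t))/t$ satisfies \eqref{eq:bernstein}.
Then $\Phi$ extends to the right half-plane, contradicting Proposition~\ref{prop:branch}.
So for some $k$, violations occur at infinitely many $n$. The sets of violating $P$ are open because $R_n$ is continuous.
\end{proof}

\section{Failure of convexity for Ising models}
\label{sec:ising}

We write spins as $\pm1$, so that the face marginals are equivalent to the first and second moments.

\begin{lemma}[A weak form of {\cite{Odl88}}]
\label{lem:span}
Let $X_1,\dots,X_n$ be IID uniform on $\{\pm1\}^p$, with $n\le p/50$.
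With probability $1-O(e^{-p/10})$, they are linearly independent and the only sign vectors in their span are $\pm X_1,\dots,\pm X_n$.
\end{lemma}

\begin{proof}
A subspace of dimension $i$ contains at most $2^i$ sign vectors, so linear dependence has probability at most $2^{n-p}$.
Let $c_1,\dots,c_p\in\{\pm1\}^n$ be the columns of the matrix with rows $X_i$.
Any further sign vector in the span has the form $\sum_ia_iX_i$, where $a$ has at least two nonzero entries and $\langle a,c_j\rangle=\pm1$ for all $j$.

For a fixed such $a$, a uniform column satisfies this condition with probability at most $3/4$.
Indeed, varying the two corresponding entries of the column produces at least three distinct inner products.
If the matrix has rank $n$, then $a$ is determined by some $n$ linearly independent columns and their $n$ signs.
Fix the indices and signs, and condition on those columns. A union bound gives probability at most
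\[
\binom pn2^n(3/4)^{p-n}\le\big(100e\,(3/4)^{49}\big)^{p/50}\le e^{-p/10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
If $v$ is orthogonal to the sample, matching second moments gives $\sum_x\widehat P_n(x)\langle v,x\rangle^2=0$.
So $\widehat P_n$ is supported on the span of the sample.
On the event of Lemma~\ref{lem:span}, matching first moments then gives $\widehat P_n(X_i)-\widehat P_n(-X_i)=1/n$ for each $i$.
This forces $\widehat P_n=\widetilde P_n$, whose entropy is $\log n$.
Since entropy is always at most $p\log2$, \eqref{eq:plateau} follows from \eqref{eq:entropy}.

Next let $T$ list the empirical means of the $p$ spins and of their pairwise products.
It takes at most $(n+1)^{p(p+1)/2}$ values.
By exchangeability, the conditional law of $X_1$ given $T$ has exactly these moments.
The maximum entropy property gives $H(X_1\mid T)\le\E[H(\widehat P_n)]$. Therefore
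\[
nH(P)=H(X_1,\dots,X_n)\le H(T)+nH(X_1\mid T)\le H(T)+n\,\E[H(\widehat P_n)],
\]
which proves \eqref{eq:drop}.

For $n=\lfloor p/50\rfloor-1$, \eqref{eq:plateau} gives $\D R_n=(50+o(1))/p$ and $R_{n+1}=(\log2-o(1))p$.
For $m=\lceil2p\log p\rceil$, \eqref{eq:drop} gives $R_m\le(1/4+o(1))p$.
The curve thus falls by more than $2p/5$ in at most $2p\log p$ steps after $n+1$. One of these steps supplies $n'$.
\end{proof}

\section{Exponential families with one or two parameters}
\label{sec:low}

In a smoothed family, let $X$ have the true law and put $A(\theta)=\log\E[e^{\langle\theta,X\rangle}]$.
This is the sum of a finite convex function and $\sigma^2\|\theta\|^2/2$.
Hence $\nabla A$ is a bijection of $\R^d$, and the MLE always exists.
With $A^*$ the convex conjugate,
\begin{equation}
\label{eq:conjugate}
R_n=\E[A^*(\bar X_n)],\qquad0\le A^*(x)\le\frac{\|x-\E X\|^2}{2\sigma^2}.
\end{equation}

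\subsection{Confining the Estimator to a Simplex}

We add rare, distant points to the true distribution.
They almost never appear in the sample, but they effectively confine the MLE to a simplex. This makes $A^*$ nearly piecewise linear.

For a finitely supported random vector $U\in\R^{d+1}$ with IID copies $U_1,U_2,\dots$, define
\[
M_n:=\frac1n\,\E\Big[\min_{0\le j\le d}(U_1+\dots+U_n)_j\Big].
\]

\begin{lemma}
\label{lem:walls}
There are a sequence of smoothed $d$-parameter families, with curves $R^{(l)}$, and constants $\lambda_l>0$ such that $\lambda_l\D^kR^{(l)}_n\to-\D^kM_n$ for all $k,n\ge1$.
\end{lemma}

\begin{proof}
First suppose that all coordinates of $\E U$ are equal.
Identify $\R^d$ with the hyperplane $\sum_jx_j=0$, and let $Y$ be the orthogonal projection of $U$ onto it, so $\E Y=0$.
On this hyperplane put $h(x)=-\min_jx_j$.
Then $\E[h(\bar Y_n)]$ equals a constant minus $M_n$.

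The function $h$ is the support function of a simplex $K$ with $0$ in its interior.
Choose $w_0,\dots,w_d$ so that $K=\{\gamma\le1\}$, where $\gamma(\theta)=\max_j\langle\theta,w_j\rangle$.
Then $\langle\theta,x\rangle\le\gamma(\theta)h(x)$.
For large $L$, take the true law to be that of
\[
X=Y/L+W+Z/L^2.
\]
Here the summands are independent, $Z$ is standard Gaussian, and $W$ equals each $Lw_j$ with probability $e^{-L}$ and is zero otherwise.
Constants below may depend on $U$ and $n$, but not on $L$.

The contributions of $Y$ and $Z$ to $A$ are nonnegative, so $A(\theta)\ge L(\gamma(\theta)-1)_+-Ce^{-L}$.
For $\theta\in(1-L^{-1/2})K$, we have $A(\theta)\le CL^{-2}+(d+1)e^{-\sqrt L}$, since $Y$ is bounded and centered.
Consequently, whenever $h(x)\le L$,
\[
(1-L^{-1/2})h(x)-CL^{-2}\le A^*(x)\le h(x)+Ce^{-L}.
\]
On the event that $W_1=\dots=W_n=0$ and $\|\bar Z_n\|\le\sqrt L$, this gives
\[
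LA^*(\bar X_n)=h(\bar Y_n)+O(L^{-1/2}).
\]
The complementary event has probability exponentially small in $L$.
By \eqref{eq:conjugate}, $\E[A^*(\bar X_n)^2]$ grows at most polynomially, so that event is negligible by Cauchy--Schwarz.
Thus $LR_n\to\E[h(\bar Y_n)]$, as required.

For general $U$, let $v=(\max_j(\E U)_j)\mathbf1-\E U$, a nonnegative vector with a zero coordinate.
Independently add $v/\eta$ to $U$ with probability $\eta$. This equalizes the coordinates of the mean.
The minimum defining $M_n$ remains bounded uniformly in $\eta$, because one coordinate is unchanged and the others only increase.
It changes with probability at most $n\eta$.
So the modified $M_n$ converges to the original as $\eta\downarrow0$, and a diagonal sequence completes the proof.
\end{proof}

\subsection{One Parameter}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For (a), we have $R_n=\E[\phi(\bar T_n)]$, where $T$ is the real sufficient statistic and $\phi$ is convex on an interval \cite[Section 5]{SY25}.
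Popoviciu's inequality \cite{Pop65} states that every such $\phi$ satisfies
\[
\sum_{i=1}^3\phi(x_i)+3\phi\Big(\frac{x_1+x_2+x_3}3\Big)\ge2\sum_{i<j}\phi\Big(\frac{x_i+x_j}2\Big).
\]
Apply it to the means of three disjoint blocks of $m$ observations and take expectations.

For (b) and (c), Lemma~\ref{lem:walls} reduces the task to making the relevant $\D^kM_n$ positive.
Let $\nu$ be a finitely supported measure on the positive integers.
For small $q>0$, let $J=i$ with probability $q\nu_i$, let $J=0$ otherwise, and take $U=(J,1)$.
Expanding according to the number of nonzero copies of $J$ gives, for fixed $n$,
\[
M_n=q\,\alpha_n+q^2\,\frac{n-1}2\,\beta_n+O(q^3),
\]
where
\[
\alpha_n=\sum_i\nu_i\,(i\wedge n),\qquad
\beta_n=\sum_{i,j}\nu_i\nu_j\big[((i+j)\wedge n)-(i\wedge n)-(j\wedge n)\big].
\]
If $k\ge3$, let $\nu$ be the unit mass at $n+2$.
Then $\D^2\alpha_m=-\mathbf1\{m=n+1\}$, so $\D^k\alpha_n=k-2>0$. This settles (b) for $k\ge3$.

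Now suppose that $t=n+1$ is neither a support point of $\nu$ nor a sum of two support points.
Both $\alpha$ and $\beta$ are then affine on $\{t-1,t,t+1\}$, and the coefficient of $q^2$ in $\D^2M_n$ is the slope of $\beta$. Explicitly,
\begin{equation}
\label{eq:slope}
\D^2M_n=q^2\Big[\sum_{i,j<t<i+j}\nu_i\nu_j-\Big(\sum_{i>t}\nu_i\Big)^2\Big]+O(q^3).
\end{equation}
For $n\ge2$, the unit mass at $n$ makes the bracket equal to $1$. This completes (b).

For (c), choose $r$ with $2^r>N+1$ and put $\nu_{2^j}=2^{-j}$ for $0\le j\le r$.
If $t\le N+1$ has at least three binary ones, then \eqref{eq:slope} applies.
Let $2^l<t<2^{l+1}$.
The pair $(2^l,2^l)$ contributes $4^{-l}$ to the first sum, whereas $\sum_{i>t}\nu_i<2^{-l}$.
The bracket is positive, and one sufficiently small $q$ works for all these $t$.
\end{proof}

\subsection{Two Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Choose $\Lambda>0$ so that $c_m:=b_m+2\Lambda>0$ for $1\le m\le N$.
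For small $q>0$, define $U\in\R^3$ by
\[
U=\begin{cases}
(m,0,0)&\text{with probability }qc_m,\quad1\le m\le N,\\
\Lambda q^{-2}e_j&\text{with probability }q,\quad j=0,1,2,\\
(0,1,1)&\text{otherwise}.
\end{cases}
\]
Call the values in the first two lines \emph{rare}, and those in the second line \emph{long}.
Fix $n$ and consider the smallest coordinate of $U_1+\dots+U_n$ as $q\downarrow0$.

With no rare value it is zero.
With exactly one rare value it is $m\wedge(n-1)$ for $(m,0,0)$, it is $n-1$ for $\Lambda q^{-2}e_0$, and it is zero in the other two cases.
Samples with two or more rare values but without all three long values have a bounded minimum, so they contribute $O(q^2)$ to its expectation.
Each of the three long values appears exactly once with probability $n(n-1)(n-2)q^3+O(q^4)$, and then the minimum is $\Lambda q^{-2}+O(1)$.
Samples with four or more long observations contribute $O(q^2)$. Hence
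\[
\frac{M_n}q\longrightarrow\sum_{m=1}^Nc_m\,(m\wedge(n-1))+(n-1)+\Lambda(n-1)(n-2).
\]
It follows that $-\D^2M_n/q\to c_n-2\Lambda=b_n$ for $n\le N$.
Fixing a small $q$ and applying Lemma~\ref{lem:walls} proves the first claim.
For the second, choose distinct numbers $y_1,\dots,y_{N+1}$ in the desired order, set $b_n=y_n-y_{n+1}$, and take $\varepsilon$ small.
\end{proof}

\subsection{Fixed Distributions and Large Samples}

\begin{proof}[Proof of Proposition~\ref{prop:eventual}]
Let $T\in\R^d$ be the sufficient statistic in a minimal representation, centered under $P$.
The reverse KL loss is $\phi(\bar T_n)$, where $\phi$ is analytic near $0$ with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=\operatorname{Cov}(T)^{-1}$.
The loss is bounded in a hierarchical model, and it grows at most quadratically in a smoothed family by \eqref{eq:conjugate}.
So throughout the range of $\bar T_n$, the function $\phi$ differs from its Taylor polynomial of degree $2k+3$ by at most $C\|x\|^{2k+4}$.

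The mixed moments of $\bar T_n$ of degree $j$ are polynomials in $1/n$ of size $O(n^{-\lceil j/2\rceil})$.
For suitable constants $a_j$, we thus have
\[
R_n=\frac d{2n}+\sum_{j=2}^{k+1}\frac{a_j}{n^j}+O(n^{-k-2}).
\]
Applying $\D^k$ gives $\D^kR_n=d\,k!/(2n^{k+1})+O(n^{-k-2})$.
\end{proof}

\end{document}
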